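# Sample complexity of data-driven barrier certificates for analytic stochastic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many sampled transitions are needed to certify finite-horizon safety of an unknown discrete-time stochastic system from all initial states. Scenario programs based on Lipschitz constants need a number that is exponential in the state dimension $n$. We assume instead that conditional expectations of polynomials are analytic with known bounds. We define a hierarchy of barrier certificates whose level $K$ uses polynomials of degree $K$ and a margin $2^{-K}$. On any convex state set, $(2+n/K)^{O(K)}\log(2/\beta)$ uniformly sampled transitions suffice to match level $K$ with confidence $1-\beta$, and a similar bound holds for controller synthesis. We then prove a converse for every analytic system with bounded additive noise on a ball or a cube that meets the assumed bounds with a constant factor to spare. Up to an explicit error, no certificate of any form that is soundly derived from our assumption and $n^\kappa$ uniform samples improves on level $O(\kappa)$. For these systems and a fixed horizon, polynomially many samples therefore certify what bounded levels of the hierarchy certify, and no more. We also show that adaptive sampling cannot improve the order of the exponent in the worst case, and that some robustly safe analytic systems need exponentially many samples. The results concern data and not computation time.

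## 1 Introduction

A barrier certificate reduces a statement about all trajectories of a stochastic system to an inequality about one transition [2, 3, 4]. A polynomial certificate of fixed degree has only polynomially many coefficients in the state dimension. This is the main reason to prefer such certificates to finite abstractions for large systems.

When the system is unknown, the inequality has to be established from data. Salamati, Lavaei, Soudjani and Zamani [1] impose it at sampled states and extend it to the remaining states through a Lipschitz constant. The samples must then come close to every state, so their number is exponential in the dimension. The regularity assumption in [1] includes the case of analytic constraint functions, but analyticity is used there only to improve the Lipschitz constant.

This raises two questions. Can a polynomial certificate be established from polynomially many samples? Could a richer certificate, such as a neural network or the value function of an abstraction, prove more from the same data? For the analytic systems considered here, the first answer is yes. The second is essentially no, provided that the polynomial may depend on the current state and time.

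**Related Literature.** The approach of [1] rests on scenario optimization [5] and the performance bounds of [6]. The survey [7] names exponential sample complexity as a limitation of Lipschitz-based guarantees, and reviews remedies that use a parametric model, monotonicity or a network structure. Other methods allow a small set of exceptional initial states [8], assume a known drift [9], or use kernel embeddings [10] and nonparametric estimation [11]. To our knowledge, neither a bound polynomial in $n$ for certificates valid at every state of a general analytic system nor a matching converse has been obtained.

Several ingredients come from earlier work. The link between barrier certificates, abstractions and dynamic programming is developed in [12]. Our hierarchy is a dual form of safety analysis with moment ambiguity sets [13], and the duality is classical [14]. Uniform recovery is exponentially hard for functions of finite smoothness [15]. Vybíral [16] avoided this for certain infinitely differentiable classes by Taylor expansion from exact, chosen data. For anisotropic holomorphic functions, [17] gives $L^2$ bounds from random samples. Our estimator combines stable extrapolation [18], the logarithmic change of variable in Barvinok's interpolation method [19], and a reduction to segments as in [20]. Our lower bounds draw on moment matching in testable learning [21] and on hidden-direction constructions [22].

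**Contributions.** Under an analyticity assumption with known constants, we match level $K$ of the hierarchy with $(2+n/K)^{O(K)}\log(2/\beta)$ uniform samples and one successor per sample (Theorem 2). The method extends to synthesis (Theorem 3).

Our main result is a converse that holds system by system (Theorem 4 and Corollary 1). It covers systems with bounded additive noise on a ball or a cube that satisfy the assumption with constant-factor slack. It applies to every procedure that uses uniform samples, returns a certificate, and is sound under the assumption. Thus the required level of the hierarchy determines the exponent of the sample complexity up to constant factors and an explicit error term.

Theorem 5 gives a worst-case lower bound for procedures that sample adaptively and return no certificate.

**Outline.** Section 2 states the problem and introduces the hierarchy. Section 3 constructs the estimator, and Section 4 derives the safety guarantee. Section 5 treats synthesis. Section 6 proves the lower bounds, Section 7 gives two examples, and Section 8 concludes.

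## 2 Preliminaries and Problem Statement

### 2.1 Notations and Preliminaries

We write $|x|$ for the Euclidean norm on $\mathbb R^n$ or $\mathbb C^n$, and $a_+=\max\{a,0\}$. The integral of $g$ against a measure $\nu$ is $\nu(g)$. A convex body is a compact convex set with nonempty interior. The space $\mathcal P_k$ of real polynomials on $\mathbb R^n$ of degree at most $k$ carries the norm
$$\|B\|=\max\{|B(x)|:x\in\mathbb R^n,\ |x|\le1\}.$$

For $r\in(0,1]$, let $\Omega_r=\{s\in\mathbb C:\operatorname{dist}(s,[0,1])<r\}$. Let $g$ be a scalar or vector function on a convex body $Z$. We write $[g]_r\le M$ if, for all $z,z'\in Z$, the function $s\mapsto g(z+s(z'-z))$ extends holomorphically from $[0,1]$ to $\Omega_r$ with norm at most $M$. For $h\in[0,1]$, Cauchy's estimate then gives
$$|g(z)-g(\tilde z)|\le Mh/r\qquad\text{for all }\tilde z\in(1-h)z+hZ.\tag{1}$$
These sets intersect for nearby points $z$, so $g$ is continuous.

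We use Hoeffding's inequality and the following standard facts; see [23] for the geometric ones.

- A ball of radius $a$ in a $d$-dimensional normed space has an $h$-net of size at most $(1+2a/h)^d$.
- Every convex body in $\mathbb R^d$ has an affine image lying between the centered balls of radii $1$ and $d$.
- If $v$ is uniform on the unit sphere or ball of $\mathbb R^d$ and $|y|\le1$, then $\Pr(|\langle v,y\rangle|>s)\le2e^{-ds^2/2}$.

Integration of the tail also gives
$$\Pr(|Y|>s)\le ae^{-bs^2}\ \text{ for all }s>0\quad\Longrightarrow\quad\mathbb E\,Y^{2p}\le a(p/b)^p.\tag{2}$$

The next Bernstein-type estimate is proved in Appendix A.

**Lemma 1.** *If $B\in\mathcal P_k$, $R\ge1$, and $x\in\mathbb C^n$ satisfies $|x|\le R$, then $|B(x)|\le(3R)^k\|B\|$. If $\chi\in\mathcal P_k$ satisfies $|\chi|\le1$ on a convex body, then $[\chi]_r\le9^k$ on that body.*

### 2.2 System Definition

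**Definition 1.** A discrete-time stochastic system is given by
$$\mathcal S:\quad x(t+1)=f(x(t),w(t)).$$
The state set $X$ is a convex body, scaled to lie in the unit ball of $\mathbb R^n$. The noise variables $w(t)\in V_w$ are i.i.d., and $f:X\times V_w\to\mathbb R^n$ is measurable. We denote the law of $f(x,w)$ by $P_x$ and put $PB(x)=P_x(B)$.

Neither $f$ nor the noise law is known. The dataset consists of $N$ independent pairs $(x_i,x_i^+)$, where $x_i$ is uniform on $X$ and $x_i^+\sim P_{x_i}$. As in [1], regularity is imposed on conditional expectations of polynomials.

**Assumption 1.** There are known constants $r\in(0,1]$ and $\Gamma\ge1$ such that
$$[PB]_r\le\Gamma^k\|B\|\qquad\text{for all }k\ge0\text{ and }B\in\mathcal P_k.$$

We denote the class of these systems by $\mathcal A(r,\Gamma)$. Taking $B=|x|^{2j}$ and letting $j\to\infty$ shows that $|x^+|\le\Gamma$ almost surely. The next lemma gives a sufficient condition that holds for any noise law on $V_w$.

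**Lemma 2.** *If $R\ge1$ and $[f(\cdot,w)]_r\le R$ for every $w$, then $\mathcal S\in\mathcal A(r,3R)$.*

*Proof.* Lemma 1 gives $[B(f(\cdot,w))]_r\le(3R)^k\|B\|$. The holomorphic extensions are measurable in $w$, since their Taylor coefficients are limits of finite differences. Their expectation is holomorphic by the theorems of Fubini and Morera. ∎

### 2.3 Problem Statement

A safety specification consists of Borel sets $X_{in}\subset X_s\subset X$ and a horizon $H\ge1$. The unsafe set is $X_u=\mathbb R^n\setminus X_s$, so leaving $X$ counts as a failure. The probability $V_t^*(x)$ of visiting $X_u$ by time $H$, starting from $x$ at time $t$, satisfies
$$V_H^*=\mathbb 1_{X_u},\qquad V_t^*=1\ \text{ on }X_u,\qquad V_t^*=PV_{t+1}^*\ \text{ on }X_s.$$

**Problem 1.** Given a system in $\mathcal A(r,\Gamma)$ and numbers $\rho,\beta\in(0,1)$, determine how many samples are needed to produce, with confidence $1-\beta$, a certificate proving that $V_0^*\le\rho$ on $X_{in}$.

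### 2.4 Safety Verification via Barrier Certificates

We use a notion of certificate that has no template.

**Definition 2.** A *barrier certificate* (BC) is a sequence of Borel functions $V_0,\dots,V_H:\mathbb R^n\to[0,1]$, all equal to $1$ on $X_u$, such that
$$PV_{t+1}(x)\le V_t(x)\qquad\text{for all }x\in X_s\text{ and }t<H.\tag{3}$$

Backward induction gives $V_t^*\le V_t$. Hence a BC bounds the failure probability by $\sup_{X_{in}}V_0$.

**Definition 3.** A *certifier* is a possibly randomized procedure that maps the dataset to Borel functions $\hat V_0,\dots,\hat V_H:\mathbb R^n\to[0,1]$ equal to $1$ on $X_u$. Its bound is $\hat\rho=\sup_{X_{in}}\hat V_0$. It is *$\beta$-sound* if, for every system in $\mathcal A(r,\Gamma)$, the output is a BC of that system with probability at least $1-\beta$.

A certifier can always give up by returning the constant $1$. We compare certifiers with the following model-based hierarchy.

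**Definition 4.** For an integer $K\ge1$, put $W_H^K=\mathbb 1_{X_u}$. For $t<H$, put $W_t^K=1$ on $X_u$, and for $x\in X_s$ let
$$W_t^K(x)=\min\Big\{1,\ \inf\big\{PB(x)+2^{-K}\|B\|\ :\ B\in\mathcal P_K,\ B\ge W_{t+1}^K\text{ on }\mathbb R^n\big\}\Big\}.\tag{4}$$
The *level-$K$ bound* is $\rho_K=\sup_{X_{in}}W_0^K$.

In words, each nontrivial instance of (3) must be proved by inserting a polynomial of degree at most $K$, with relative margin $2^{-K}$. The next proposition is proved in Appendix B.

**Proposition 1.** *Let Assumption 1 hold.*

*(a) $W^K$ is a BC, and it is nonincreasing in $K$.*

*(b) Let $B\in\mathcal P_K$ be nonnegative, with $B\le1$ on $X_{in}$, $B\ge\lambda>0$ on $X_u$, and $PB\le B+c$ on $X_s$ for some $c\ge0$. Then*
$$\rho_K\le\frac{1+cH}{\lambda}+2^{-K}H\Big(1+\frac{\|B\|}{\lambda}\Big).$$

*(c) If $X_u$ is closed, then $W_t^K\to V_t^*$ pointwise as $K\to\infty$.*

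The first term in (b) is the bound used in [1].

## 3 Data-driven Safety Verification

We first estimate $PB$ at all states and for all $B\in\mathcal P_K$ simultaneously. To cover synthesis later, we denote the sampling domain by $Z\subset\mathbb R^d$, where $d\ge n$, and the sampled points by $z_i$. For now $Z=X$ and $d=n$.

A small neighborhood of a point $z$ typically contains no sample. However, the set $(1-s)Z+sz$ has relative volume $(1-s)^d$, so it contains many samples when $s$ is of order $1/d$. We average over several such sets and extrapolate to $s=1$, where the set reduces to $z$. Put
$$\alpha=1-e^{-1-2/r},\qquad q=\frac{1-e^{-2/r}}{\alpha}\in(\tfrac12,1).$$

**Lemma 3.** *For every integer $J\ge1$ and every $\tau\in(0,\frac12]$, there are nodes $s_0,\dots,s_J\in[0,\tau]$ and real weights with $\sum_l|\omega_l|\le(2e/\tau)^J$ such that*
$$\Big|a(1)-\sum_{l=0}^J\omega_l\,a(s_l)\Big|\le\frac{q^J}{1-q}\,\sup_{\Omega_r}|a|$$
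*for every holomorphic function $a$ on $\Omega_r$.*

*Proof.* Let $\varphi(\zeta)=-\frac r2\log(1-\alpha\zeta)$, so that $\varphi(q)=1$. For $|\zeta|\le1$ we have $|\operatorname{Im}\varphi|\le\pi r/4$ and $-r/2\le\operatorname{Re}\varphi\le1+r/2$. Since $\frac14+\frac{\pi^2}{16}<1$, the map $\varphi$ sends the closed unit disc into $\Omega_r$. Define
$$\zeta_l=\frac{l\tau}{J},\qquad s_l=\varphi(\zeta_l),\qquad\omega_l=\prod_{j\ne l}\frac{q-\zeta_j}{\zeta_l-\zeta_j}.$$
The inequality $-\log(1-\tau)\le2\tau$ gives $s_l\le\tau$. Moreover,
$$\sum_l|\omega_l|\le\sum_l\frac{(J/\tau)^J}{l!\,(J-l)!}=\frac{(2J/\tau)^J}{J!}\le(2e/\tau)^J.$$
By Hermite's interpolation formula for $a\circ\varphi$, the error equals
$$\frac1{2\pi i}\oint_{|\zeta|=1}\frac{a(\varphi(\zeta))}{\zeta-q}\prod_{l=0}^J\frac{q-\zeta_l}{\zeta-\zeta_l}\,d\zeta.$$
Each factor of the product has modulus at most $(q-\zeta_l)/(1-\zeta_l)\le q$, and $|\zeta-q|\ge1-q$. ∎

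Fix $K$ and set
$$\delta=2^{-K-1},\qquad M=(3\Gamma)^K,\qquad h=\frac{r\delta}{3M}.$$
Let $J$ be the least integer with $Mq^J/(1-q)\le\delta/3$. Then $K\le J\le C_1K$, where $C_1$ depends only on $r$ and $\Gamma$. Apply Lemma 3 with $\tau=J/(2d+2J)$, and define
$$\omega(z,y)=\sum_{l=0}^J\frac{\omega_l}{(1-s_l)^d}\,\mathbb 1\{y\in(1-s_l)Z+s_lz\},\qquad
\hat PB(z)=\frac1N\sum_{i=1}^N\omega(z,z_i)\,B(x_i^+).\tag{5}$$

Call $\tilde z$ *close* to $z$ if $\tilde z\in(1-h)z+hZ$. Fix a set $F\subset Z$ with $|F|\le(3d/h)^d$ that contains a point close to each $z\in Z$. Such a set exists because closeness is affine invariant: place $Z$ between the balls of radii $1$ and $d$, take an $h$-net of the larger ball, and discard the points outside $Z$. No data are collected at the points of $F$.

**Theorem 1.** *There is a constant $C=C(r,\Gamma)$ with the following property. Let Assumption 1 hold on $Z$, and let*
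$$N\ge(2+d/K)^{CK}\log(2/\beta).\tag{6}$$
*Then, with probability at least $1-\beta$,*
$$|\hat PB(\tilde z)-PB(z)|\le\delta\|B\|\tag{7}$$
*for all $B\in\mathcal P_K$, all $z\in Z$, and all $\tilde z\in F$ close to $z$.*

*Proof.* Let $\|B\|\le1$ and $g=PB$, so that $[g]_r\le M$. We bound three errors by $\delta/3$ each. First, (1) gives $|g(\tilde z)-g(z)|\le\delta/3$.

Second, let $Y$ be uniform on $Z$. The point $Y+s_l(\tilde z-Y)$ is uniform on $(1-s_l)Z+s_l\tilde z$, a subset of $Z$ of relative volume $(1-s_l)^d$. Therefore
$$\mathbb E\,\hat PB(\tilde z)=\mathbb E\sum_l\omega_l\,g\big(Y+s_l(\tilde z-Y)\big).$$
Applying Lemma 3 for each value of $Y$ gives $|\mathbb E\,\hat PB(\tilde z)-g(\tilde z)|\le\delta/3$.

Third, $(1-s_l)^{-d}\le e^{2d\tau}\le e^J$. Hence $|\omega(\cdot,\cdot)|\le\Lambda:=(30(1+d/J))^J$. Also $|B(x_i^+)|\le M$ by Lemma 1. Hoeffding's inequality gives
$$\Pr\big(|\hat PB(\tilde z)-\mathbb E\,\hat PB(\tilde z)|>\delta/6\big)\le2\exp\Big(-\frac{N\delta^2}{72\Lambda^2M^2}\Big).$$
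Take a union bound over $F$ and over a $\frac12$-net of the unit ball of $\mathcal P_K$. The net has at most $5^{\mathcal Q}$ elements, where $\mathcal Q=\binom{n+K}{K}$. The norm of a linear functional is at most twice its largest absolute value on the net. Thus all deviations are at most $\delta/3$, with probability at least $1-\beta$, once
$$N\ge72\,\Lambda^2M^2\delta^{-2}\log\big(2\cdot5^{\mathcal Q}|F|/\beta\big).$$
Finally, $\mathcal Q\le(e(1+d/K))^K$ and $d\le(1+d/K)^K$. So each of $\Lambda$, $M$, $\delta^{-1}$, $\mathcal Q$ and $\log|F|$ is at most $(2+d/K)^{O(K)}$, and (6) suffices. ∎

## 4 Safety Guarantee over Unknown Stochastic Systems

We now insert the estimator into (4). Put $\hat V_H=\mathbb 1_{X_u}$. Given $\hat V_{t+1}$ and $\tilde z\in F$, let $\hat Q_t(\tilde z)$ be the value of the following convex program, clipped to $[0,1]$:
$$\min_{B\in\mathcal P_K}\ \hat PB(\tilde z)+\delta\|B\|\qquad\text{s.t.}\quad B\ge\hat V_{t+1}\text{ on }\mathbb R^n,\quad\|B\|\le2^K.\tag{8}$$
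The feasible set is compact and contains $B=1$. Put $\hat V_t=1$ on $X_u$, and
$$\hat V_t(x)=\min\{\hat Q_t(\tilde z):\tilde z\in F\text{ close to }x\}\qquad\text{for }x\in X_s.\tag{9}$$

**Theorem 2.** *Let $X$ be any convex body in the unit ball, let Assumption 1 hold, and let $N$ satisfy (6) with $d=n$. With probability at least $1-\beta$, the functions $\hat V_t$ form a BC and satisfy $\hat V_t\le W_t^K$. In particular, this certifier is $\beta$-sound, and with the same probability*
$$\sup_{X_{in}}V_0^*\le\hat\rho\le\rho_K.$$

*Proof.* We work on the event (7). Whenever $\tilde z$ is close to $x$,
$$PB(x)\le\hat PB(\tilde z)+\delta\|B\|\le PB(x)+2^{-K}\|B\|.\tag{10}$$
Condition (3) is trivial when $\hat V_t(x)=1$. Otherwise, let $\tilde z$ attain (9) and let $B$ attain (8). The left inequality in (10) gives $\hat V_t(x)\ge PB(x)\ge P\hat V_{t+1}(x)$.

For the comparison, suppose that $\hat V_{t+1}\le W_{t+1}^K$. Let $B$ be admissible in (4) with $PB(x)+2^{-K}\|B\|<1$. Since $B\ge0$, we have $\|B\|\le2^K$, so $B$ is feasible in (8). The right inequality in (10) gives $\hat V_t(x)\le PB(x)+2^{-K}\|B\|$. Taking the infimum completes the backward induction. ∎

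**Algorithm 1** (safety verification).

*Input:* $r$, $\Gamma$, $K$, $\beta$ and the specification.

1. Compute the nodes, the weights and the set $F$.
2. Collect $N$ transitions from uniformly sampled states, with $N$ as in (6).
3. Form the estimator (5).
4. Evaluate (8) and (9) for $t=H-1,\dots,0$.

*Output:* the certificate $\hat V$ and the safety bound $1-\hat\rho$.

**Remark 1.** By Proposition 1(b), a polynomial certificate of degree $k$ is matched up to $\eta$ at level $K=\max\{k,\lceil\log_2(H(1+\|B\|/\lambda)/\eta)\rceil\}$. If $f$ is known to map into $X$, as in [1], the constraints in (4) and (8) need only be imposed on $X$. Theorem 2 and Proposition 1(b) then hold with the same proofs.

**Remark 2.** For fixed $r$, $\Gamma$ and $K$, the sample size is polynomial in $n$. The proof gives $C=e^{O(1/r)}\log(2\Gamma)$, so this is a statement about growth rates and not a practical sample size. The set $F$ is exponentially large, and we make no claim of efficient computation.

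## 5 Data-Driven Controller Synthesis

Consider now $x(t+1)=f(x(t),u(t),w(t))$, where $u(t)$ lies in a convex body $U\subset\mathbb R^m$. We sample uniformly from $Z=X\times U$, so $d=n+m$. Define $W^K$ by (4), with $PB(x,u)$ in place of $PB(x)$ and with the infimum also taken over $u\in U$. Keep the program (8), and replace (9) by
$$\hat V_t(x)=\min\{\hat Q_t(\tilde x,\tilde u):(\tilde x,\tilde u)\in F,\ \tilde x\in(1-h)x+hX\}.\tag{11}$$
Let $\mathrm k_t(x)$ be the input $\tilde u$ of the first minimizer in a fixed ordering of $F$. This is a Borel function with finitely many values.

**Theorem 3.** *Let Assumption 1 hold on $X\times U$, and let $N$ satisfy (6) with $d=n+m$. With probability at least $1-\beta$, the controller $u(t)=\mathrm k_t(x(t))$ has failure probability at most $\hat V_0(x)\le W_0^K(x)$ from every $x\in X_s$.*

*Proof.* We work on the event (7). Since $\tilde u=(1-h)\tilde u+h\tilde u$, the minimizer in (11) is close to $(x,\mathrm k_t(x))$. As in Theorem 2, this gives $P\hat V_{t+1}(x,\mathrm k_t(x))\le\hat V_t(x)$, and backward induction bounds the failure probability. For each $u\in U$, some point of $F$ is close to $(x,u)$, and that point is admissible in (11). The second part of the proof of Theorem 2 then gives $\hat V_t\le W_t^K$. ∎

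**Remark 3.** In [1], convexity in the controller $\mathscr P:X\to U$ is obtained by requiring
$$PB(x,u)+\sum_\ell(u_\ell-\mathscr P_\ell(x))\le B(x)+c\qquad\text{for all }(x,u).$$
If $u^*$ maximizes $\sum_\ell u_\ell$ over $U$, this implies $PB(x,u^*)\le B(x)+c$. The condition can therefore hold only when a constant input has the same certificate. Recursion (11) does not have this restriction.

## 6 Limits of Data-driven Verification

### 6.1 A converse for each system

We return to verification and consider the following systems.

**Assumption 2.** The set $X$ is the unit ball or the cube $[-n^{-1/2},n^{-1/2}]^n$. The dynamics are $f(x,w)=f_0(x)+w$, where $[f_0]_r\le R$ and $|w|\le R$ for some $R\ge1$ with $42R\le\Gamma$.

These systems lie in $\mathcal A(r,\Gamma)$ by Lemma 2. The noise may be degenerate or absent. The certifier below may be tailored to the given system, but it must remain sound on all of $\mathcal A(r,\Gamma)$.

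We need two lemmas. The first turns the absence of a suitable polynomial into a dangerous distribution with nearly correct moments. The second lets us hide that distribution from the samples.

**Lemma 4.** *Let $y\in X_s$, $t<H$ and $a<W_t^K(y)$. There is a finitely supported nonnegative measure $\nu$ on $\mathbb R^n$ with $\nu(W_{t+1}^K)>a$ and*
$$|\nu(B)-P_y(B)|\le2^{-K}\|B\|\qquad\text{for all }B\in\mathcal P_K.\tag{12}$$

*Proof.* In $\mathcal P_K^*\times\mathbb R$, consider the convex cone of pairs $(\nu,s)$ with $\nu$ finitely supported and nonnegative and $s\le\nu(W_{t+1}^K)$. Consider also the open convex set of pairs $(\ell,s)$ with $\|\ell-P_y\|_*<2^{-K}$ and $s>a$. We must show that these sets intersect.

Otherwise, a nonzero functional $(\ell,s)\mapsto\theta s-\ell(B)$ is nonpositive on the cone and nonnegative on the open set. This gives
$$\theta\ge0,\qquad B\ge\theta W_{t+1}^K,\qquad P_y(B)+2^{-K}\|B\|\le\theta a.$$
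If $\theta=0$, these inequalities force $B=0$, which is impossible. If $\theta>0$, then $B/\theta$ is admissible in (4) and gives $W_t^K(y)\le a$, a contradiction. ∎

**Lemma 5.** *Let $X$ be as in Assumption 2, let $y\in X$, and let $p\ge1$ be an integer. There is $\chi\in\mathcal P_{8p}$ with $\chi(y)=1$, $0\le\chi\le1$ on $X$, and $\mathbb E\,\chi(Y)\le3(72p/n)^p$ for $Y$ uniform on $X$.*

*Proof.* Put $\mu=1+|y|^2$ for the ball and $\mu=\frac13+|y|^2$ for the cube. Define
$$\psi(x)=1-\frac{|x-y|^2}{\mu},\qquad\chi=\Big(\frac{\psi(\psi+3)}4\Big)^{2p}.$$
Since $(1+|y|)^2\le4(\frac13+|y|^2)$, we have $-3\le\psi\le1$ on $X$. Hence $\chi(y)=1$ and $0\le\chi\le\min\{1,\psi^{2p}\}$ on $X$. By (2), it remains to show that $\Pr(|\psi(Y)|>s)\le3e^{-ns^2/72}$.

On the cube, $|Y-y|^2$ is a sum of $n$ independent variables in $[0,4/n]$, and its mean is $\mu\ge\frac13$. Hoeffding's inequality gives the bound.

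On the ball, $|\psi(Y)|\le(1-|Y|^2)+2|\langle Y,y\rangle|$. For $s\le3$ we have $\Pr(1-|Y|^2>s/3)=(1-s/3)^{n/2}\le e^{-ns/6}$ and $\Pr(|\langle Y,y\rangle|>s/3)\le2e^{-ns^2/18}$. These two estimates give the bound. ∎

**Theorem 4.** *Let $\mathcal S$ satisfy Assumption 2, and let $K$ be a positive multiple of $30$. Every $\beta$-sound certifier, run on $N$ uniformly sampled transitions of $\mathcal S$, satisfies for all $x$*
$$\mathbb E\big(W_0^K(x)-\hat V_0(x)\big)_+\le H\Big(\beta+5\cdot2^{-K}+3N\,(3K/n)^{K/30}\Big).\tag{13}$$
*In particular, suppose that $H(\beta+5\cdot2^{-K})\le\eta/4$ and that $\hat\rho\le\rho_K-\eta$ with probability at least $\frac12$. Then*
$$N\ge\frac{\eta}{12H}\Big(\frac n{3K}\Big)^{K/30}.\tag{14}$$

*Proof.* Write $K=30p$ and $W_t=W_t^K$. Fix $t<H$, $y\in X_s$ and $a<W_t(y)$. Take $\nu$ from Lemma 4 and $\chi$ from Lemma 5.

*Step 1: a probability measure with bounded support.* Let $B\in\mathcal P_k$ with $\|B\|\le1$, let $\Delta\in\mathbb C^n$ with $|\Delta|\le2R$, and put $B_\Delta=B(\cdot+\Delta)$. Suppose first that $k\le K$.

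By Lemma 1, $|B_\Delta|\le(9R)^k$ on the real unit ball. Inequality (12) also holds for complex polynomials, as one sees by multiplying by a unimodular constant and taking real parts. Thus
$$|(\nu-P_y)(B_\Delta)|\le2^{-K}(9R)^k.$$
For real $x$ with $|x|>4R$, Lemma 1 gives
$$|B_\Delta(x)|\le(\tfrac92|x|)^k\le(18R)^k\big(|x|/(4R)\big)^K.$$
Since $K$ is even and $P_y$ is supported in $\{|x|\le2R\}$, inequality (12) gives $\nu(|x|^K)\le2(2R)^K$. Therefore
$$\int_{|x|>4R}|B_\Delta|\,d\nu\le2\cdot2^{-K}(18R)^k.\tag{15}$$
Let $\nu_1$ be the restriction of $\nu$ to $\{|x|\le4R\}$. We obtain
$$|(\nu_1-P_y)(B_\Delta)|\le3\cdot2^{-K}(18R)^k.$$
The case $k=0$ shows that the mass of $\nu_1$ is within $3\cdot2^{-K}$ of $1$. Let $\nu'$ be $\nu_1$ normalized to a probability measure. On its support, $|B_\Delta|\le(18R)^k$. Hence
$$|(\nu'-P_y)(B_\Delta)|\le6\cdot2^{-K}(18R)^k\qquad\text{for }k\le K.$$
For $k>K$, the left side is at most $2(18R)^k$. Both cases are covered by
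$$|(\nu'-P_y)(B_\Delta)|\le6\cdot2^{-K}(36R)^k\qquad\text{for all }k\ge0.\tag{16}$$
By (15) with $k=0$, the restriction removes mass at most $2\cdot2^{-K}$. Since $0\le W_{t+1}\le1$, we also have
$$\nu'(W_{t+1})\ge a-5\cdot2^{-K}.\tag{17}$$

*Step 2: an alternative system in the class.* Let $w'$ be such that $f_0(y)+w'$ has law $\nu'$. Define a system $\mathcal S'$ whose successor from $x$ is $f_0(x)+w'$ with probability $\chi(x)$, and $f_0(x)+w$ otherwise. Its transition law at $y$ is $\nu'$. With $\Delta(x)=f_0(x)-f_0(y)$, its conditional expectations are
$$P'B(x)=PB(x)+\chi(x)\,(\nu'-P_y)(B_{\Delta(x)}).$$
Along any segment of $X$, the right side extends holomorphically to $\Omega_r$, and $|\Delta|\le2R$ there. Note that $6\cdot9^{8p}\le2^{30p}$. For $k\ge1$ and $\|B\|\le1$, Lemmas 1 and 2 together with (16) give
$$[P'B]_r\le(6R)^k+9^{8p}\cdot6\cdot2^{-K}(36R)^k\le(42R)^k\le\Gamma^k.$$
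The case $k=0$ is trivial. Hence $\mathcal S'\in\mathcal A(r,\Gamma)$.

*Step 3: transfer of soundness.* The system $\mathcal S'$ does not depend on the data. By soundness, the event
$$\mathcal E=\{\hat V_t(y)\ge\nu'(\hat V_{t+1})\}$$
has probability at least $1-\beta$ under $\mathcal S'$. Couple the datasets of $\mathcal S$ and $\mathcal S'$ by using the same states and the same values of $w$. They differ only if $w'$ is used, which has probability at most $N\,\mathbb E\chi(Y)$. By Lemma 5, under $\mathcal S$,
$$\Pr(\mathcal E^c)\le\beta+3N(3K/n)^p.$$

*Step 4: induction over time.* Put $e_t=\sup_x\mathbb E(W_t(x)-\hat V_t(x))_+$, with expectations under $\mathcal S$. Then $e_H=0$, and points of $X_u$ contribute zero. On $\mathcal E$, inequality (17) gives
$$a-\hat V_t(y)\le5\cdot2^{-K}+\nu'\big((W_{t+1}-\hat V_{t+1})_+\big).$$
Outside $\mathcal E$, the left side is at most $1$. Since $\nu'$ is a fixed probability measure with finite support,
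$$\mathbb E(a-\hat V_t(y))_+\le e_{t+1}+\beta+5\cdot2^{-K}+3N(3K/n)^p.$$
Let $a$ increase to $W_t(y)$, take the supremum over $y$, and sum over $t$. This proves (13). Under the hypotheses of the second claim we have $e_0\ge\eta/2$, and (14) follows. ∎

Theorems 2 and 4 together characterize what polynomially many samples can certify.

**Corollary 1.** *Fix $r$, $R$, $\Gamma$, $H$ and $\rho$. For each $n$, let $\mathcal S_n$ be an $n$-dimensional system satisfying Assumption 2, with any specification of horizon $H$. The following are equivalent.*

*(i) For all $\eta,\beta\in(0,\frac12)$ there is $\kappa$ such that, for all large $n$, some $\beta$-sound certifier using at most $n^\kappa$ uniform samples returns $\hat\rho\le\rho+\eta$ on $\mathcal S_n$ with probability at least $\frac12$.*

*(ii) For every $\eta>0$ there is $K$ such that $\rho_K(\mathcal S_n)\le\rho+\eta$ for all large $n$.*

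*Proof.* Theorem 2 shows that (ii) implies (i). Conversely, fix $\eta\in(0,\frac12)$ and apply (i) with $\beta=\eta/(8H)$. Choose a multiple $K$ of $30$ with $K>30\kappa$ and $5\cdot2^{-K}\le\eta/(8H)$. If $\rho_K(\mathcal S_n)\ge\rho+2\eta$, then (14) contradicts $N\le n^\kappa$ once $n$ is large. Since $\eta$ is arbitrary, (ii) follows. ∎

**Remark 4.** Theorem 4 also covers the scheme of [1] with several successors per sampled state, if $N$ counts all transitions. The coupling in Step 3 is unchanged. For $H=1$ it also covers procedures that return only a sound numerical bound $\hat\rho$. To see this, take $\hat V_1=\mathbb 1_{X_u}$, and let $\hat V_0$ equal $\hat\rho$ on $X_{in}$ and $1$ elsewhere.

### 6.2 Adaptive procedures without certificates

The next result is a worst-case bound, but it applies to more procedures. They may choose each sampled state after seeing the previous transitions, and they only have to accept or reject. They need to be sound only on systems with analytic maps $f(\cdot,w)$, as in Lemma 2.

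**Theorem 5.** *Let $p\ge1$ be an integer, $n\ge4096p$, $H=1$, and let $X$ be the unit ball. There are a specification and a system $\mathcal S_0:x^+=w$, with $|w|\le\frac12$, that have the following properties.*

*(a) We have $\rho_{300p}\le2^{-p}$. Moreover, the successor is at distance at least $\frac18$ from $X_u$ with probability at least $1-2^{-p}$.*

*(b) Suppose that an adaptive procedure uses at most $N$ transitions and accepts $\mathcal S_0$ with probability at least $1-\beta$. Suppose also that it accepts with probability at most $\beta$ every system that satisfies $[f(\cdot,w)]_1\le150$ for all $w$ and has $\sup_{X_{in}}V_0^*>\frac12$. Then*
$$N\ge(1-2\beta)\Big(\frac{n}{2^{26}p}\Big)^p.$$

*Proof.* Put $L=2048p$. The number of vectors in $\mathbb F_2^L$ of weight at most $2p$ is at most $(1024e)^{2p}\le2^{23p}$. A random binary $32p\times L$ matrix annihilates a given nonzero vector with probability $2^{-32p}$. So there is such a matrix in which any $2p$ columns are linearly independent; this is the Gilbert–Varshamov argument. Write its row space as a set of sign vectors $\Sigma\subset\{\pm1\}^L$. Then $|\Sigma|\le2^{32p}$, and any $2p$ coordinates of a uniform element of $\Sigma$ are independent fair signs.

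Put $\ell_\sigma(x)=L^{-1/2}\sum_{i\le L}\sigma_ix_i$, and define
$$X_u=\{|x|>1\}\cup\bigcup_{\sigma\in\Sigma}\{\ell_\sigma\ge\tfrac14\},\qquad X_{in}=\{x\in X:x_1=\dots=x_L=0\}.$$
Let $\phi_i$ be uniform on $I=[-\frac\pi2,\frac\pi2)$ and let $\xi_i$ be fair bits, all independent. The noise of $\mathcal S_0$ is $w_i=(-1)^{\xi_i}\cos\phi_i/(2\sqrt L)$ for $i\le L$, and $w_i=0$ otherwise.

(a) Hoeffding's inequality gives $\Pr(|\ell_\sigma(w)|>s)\le2e^{-2Ls^2}$. A union bound with $s=\frac18$ gives probability at most $2^{32p+1}e^{-64p}\le2^{-p}$, which proves the claim about the distance. Next, put $j=64p$ and
$$B(x)=|x|^{2j}+\sum_{\sigma\in\Sigma}\big(4\ell_\sigma(x)\big)^{2j}.$$
Then $B\ge\mathbb 1_{X_u}$ and $\|B\|\le2^{289p}$. By (2), $\mathbb E\,B(w)\le4^{-j}(1+2|\Sigma|)\le2^{-94p}$. Hence $\rho_{300p}\le2^{-94p}+2^{-11p}\le2^{-p}$.

(b) Let $v$ be a unit vector in $X_{in}$. Define $\mathcal S_v$ by
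$$x_i^+=\frac{\sigma_i\cos\Theta_i}{2\sqrt L},\qquad\Theta_i=\phi_i+\pi\big(1-\langle v,x\rangle\big)\xi_i\qquad(i\le L),$$
with the other coordinates zero. Here $\sigma$ is uniform on $\Sigma$ and is an independent part of the noise. This system satisfies $[f(\cdot,w)]_1\le\frac12\cosh2\pi<150$.

From $x=v$ we have $\ell_\sigma(x^+)=\frac1{2L}\sum_i\cos\phi_i$, whose mean is $1/\pi>\frac14$. By Hoeffding's inequality, the failure probability from $v$ exceeds $\frac12$. So the procedure accepts $\mathcal S_v$ with probability at most $\beta$.

We now compare the two transition laws at a state $x$. Put $\theta=\langle v,x\rangle$, and let $\bar\Theta_i\in I$ be the residue of $\Theta_i$ modulo $\pi$. This residue is uniform on $I$ and independent of $\xi_i$. Call $i$ *exposed* if $\bar\Theta_i\notin I-\pi\theta$. Indices are exposed independently, each with probability $|\theta|$, and
$$\cos\Theta_i=\begin{cases}\cos\bar\Theta_i&\text{if }i\text{ is exposed},\\(-1)^{\xi_i}\cos\bar\Theta_i&\text{otherwise.}\end{cases}$$
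Condition on all the residues. If fewer than $2p$ indices are exposed, the signs of $x_1^+,\dots,x_L^+$ are independent and fair, exactly as under $\mathcal S_0$. The total variation distance between the transition laws is therefore at most
$$\binom L{2p}\theta^{2p}\le2^{23p}\langle v,x\rangle^{2p}.$$
Let $v$ be uniform on the unit sphere of the last $n-L\ge n/2$ coordinates. By (2), the average of this bound is at most $2^{23p}\cdot2(4p/n)^p\le(2^{26}p/n)^p$ for every $x\in X$.

Couple the runs on $\mathcal S_0$ and $\mathcal S_v$ until their first differing transition. The probability that they ever differ is at most the expected sum of the total variation distances along the run on $\mathcal S_0$. The law of that run does not depend on $v$. Hence, for some $v$, the acceptance probabilities differ by at most $N(2^{26}p/n)^p$. They differ by at least $1-2\beta$, which proves (b). ∎

**Remark 5.** Taking $p=\lfloor n/2^{27}\rfloor$ gives systems that keep a fixed distance from the unsafe set, except with exponentially small probability. Verifying them nevertheless takes $2^{\Omega(n)}$ samples. So no method that is sound on this analytic class can verify all robustly safe systems from polynomially many samples, although every fixed level of the hierarchy can be matched.

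## 7 Examples

### 7.1 A nonlinear system with multiplicative noise

On the unit ball, consider
$$x^+=A(w)\sin(x)+b(w).$$
The sine acts coordinatewise, the random matrix $A(w)$ has operator norm at most $\frac12$, and $|b(w)|\le10^{-2}$. The inequality $|\sin\zeta|\le|\zeta|\cosh(\operatorname{Im}\zeta)$ gives $[f(\cdot,w)]_{1/2}\le2$. Thus the system lies in $\mathcal A(\frac12,6)$ for every $n$.

Let $X_{in}=\{|x|\le0.1\}$, $X_u=\{|x|\ge1\}$ and $H=100$. The polynomial $B=100|x|^2$ satisfies the conditions of Proposition 1(b) with $\lambda=100$ and $c=0.02$. Hence $\rho_{15}\le0.04$. Knowing only $r=\frac12$ and $\Gamma=6$ about the dynamics, Algorithm 1 certifies safety probability $0.96$ from every initial state using $n^{O(1)}\log(2/\beta)$ samples.

### 7.2 A network with unknown interconnection

For $\xi\in[-1,1]^n$, consider
$$\xi_i^+=a_i\xi_i+\sum_jb_{ij}\sin(\xi_j-\xi_i)+w_i,\qquad|a_i|+\sum_j|b_{ij}|\le1,\quad|w_i|\le1.$$
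The graph may be dense, and the noise coordinates may be dependent. In the variable $x=\xi/\sqrt n$, Assumption 2 holds with $r=\frac12$, $R=4$ and $\Gamma=168$, because $\cosh2<4$. So Theorems 2 and 4 both apply.

Suppose that the network has a certificate $B$ as in Proposition 1(b), of fixed degree, and that the coefficients of $B/\lambda$ are polynomially bounded in $n$. By Remark 1, its bound is matched up to $\eta$ from $n^{O(\log(nH/\eta))}\log(2/\beta)$ samples.

## 8 Conclusion

Under known analyticity bounds, barrier certificates valid at every state can be obtained without covering the state set with samples. For systems with bounded additive noise on a ball or a cube, the polynomial hierarchy also describes the limit of every sound certifier that uses uniform samples, up to constant factors in the exponent and the error in (13).

The system-by-system converse remains open for non-additive noise, for synthesis, and for procedures that return only a numerical bound over several steps. It would also be useful to identify subclasses on which the recursion can be evaluated efficiently.

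## Appendix A: Proof of Lemma 1

Write $x=a+ib$ with $a,b$ real, and put $\gamma=\log(3R)$. Then $\cosh\gamma\ge\sinh\gamma\ge R$. The function
$$T(\theta)=B\Big(\frac{a\cos\theta}{\cosh\gamma}+\frac{b\sin\theta}{\sinh\gamma}\Big)$$
is a trigonometric polynomial of degree at most $k$. For real $\theta$, the argument of $B$ has norm at most $|x|/R\le1$, so $|T(\theta)|\le\|B\|$. The function $e^{ik\theta}T(\theta)$ is a polynomial in $e^{i\theta}$. The maximum principle therefore gives
$$|B(x)|=|T(i\gamma)|\le e^{k\gamma}\|B\|.$$

For the second claim, restrict $\chi$ to a segment and regard it as a polynomial in $2s-1$. Since $|2s-1|\le3$ on $\Omega_r$, the first claim with $n=1$ and $R=3$ applies. ∎

## Appendix B: Proof of Proposition 1

(a) On $X_s$, the function $W_t^K$ is an infimum of continuous functions, so it is Borel. Every admissible $B$ satisfies $PB\ge PW_{t+1}^K$, which gives (3). Monotonicity in $K$ follows by backward induction.

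(b) Put $c'=c/\lambda+2^{-K}(1+\|B\|/\lambda)$. We show that $W_t^K\le B/\lambda+(H-t)c'$. This is clear for $t=H$ and on $X_u$. For the induction step, put $b=(H-t-1)c'$. If $b>1$, there is nothing to prove. Otherwise, $B/\lambda+b$ is admissible in (4) and has norm at most $1+\|B\|/\lambda$. Its objective value is thus at most $B(x)/\lambda+b+c'$. The claim follows by taking $t=0$ and $x\in X_{in}$.

(c) If $X_u$ is closed, each $W_t^K$ is upper semicontinuous on $\mathbb R^n$. Fix $x\in X_s$, a level $K_0$ and $\eta>0$. There is a continuous function $g\ge W_{t+1}^{K_0}$ with $P_x(g)\le P_x(W_{t+1}^{K_0})+\eta$. By the Weierstrass theorem, there is a polynomial $B_0$ with $g\le B_0\le g+\eta$ on the ball of radius $3\Gamma$.

For large $j$, the polynomial $B(y)=B_0(y)+(|y|/(2\Gamma))^{2j}$ is at least $1$ outside that ball, and $4^{-j}\le\eta$. It is admissible in (4) for all large $K$. Since $P_x$ is supported in the ball of radius $\Gamma$,
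$$\lim_{K\to\infty}W_t^K(x)\le P_x(B)\le P_x(W_{t+1}^{K_0})+3\eta.$$
Let $\eta\to0$ and $K_0\to\infty$. Dominated convergence and backward induction give $\lim_KW_t^K\le V_t^*$. The reverse inequality follows from (a). ∎
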